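# Optimal Approximation of Convex Functions with ReLU Neural Networks in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a ReLU network of given size approximate a convex function of $d$ variables? For 1-Lipschitz convex functions and networks with $N$ neurons, $L$ hidden layers and parameters in $[-1,1]$, we prove that the optimal worst-case uniform error is of order
$$\big(N^2L\log(2N/L)\big)^{-2/d}$$
once $L$ exceeds an absolute constant. The upper and lower bounds differ by a factor independent of $N$, $L$, the dimension and the norm. No smoothness is assumed. With unconstrained depth the error is of order $N^{-6/d}$, even if arbitrary parameters are allowed, whereas generating linear pieces one at a time gives $N^{-2/d}$. We also find the exact order in terms of width and depth. Finally, we show that the accuracy of any $n$-simplex linear approximation of a given convex function is attained with $n^{1/3}$ neurons, up to logarithms of the accuracy.

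## 1 Introduction

A basic task in the theory of deep learning is to measure the expressive power of a network of given size. Universal approximation theorems say that the error can be made small. One would like to know the smallest error that a given number of neurons and layers permits.

Liu and Liang [1] studied this question for smooth convex functions of one variable. They characterized the best approximation by $n$ segments and realized it with $3n$ neurons. Their upper bound for $N$ neurons is therefore of order $N^{-2}$, whatever the depth. They asked how to treat several variables, and how much is gained when the pieces share the internal structure of the network.

We answer both questions at the level of optimal error rates, for all Lipschitz convex functions. The difficulty is that such a function can have kinks of any orientation, so the regions where it is nearly linear do not fit any fixed grid. The network has to store these regions and find the right one, using on average a bounded number of bits per region (for fixed $d$) and possibly a bounded number of layers. Our contributions are as follows.

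1. We determine the optimal error up to absolute constants, in terms of neurons and depth and also in terms of width and depth.
2. We give an architecture that attains it with parameters in $[-1,1]$. Larger parameters do not improve the order at fixed depth or at unconstrained depth.
3. We prove a bound for each individual convex function: $n$ linear pieces can be replaced by about $n^{1/3}$ neurons without loss of accuracy. The exponent $1/3$ is optimal.

Section 1.1 reviews earlier work and Section 2 fixes notation. Section 3 states the main theorem, proves its lower bounds and develops the geometry. Section 4 constructs the networks. Section 5 treats individual functions, and Section 6 concludes.

### 1.1 Related work

Maxima of $n$ affine functions approximate Lipschitz convex functions with error of order $n^{-2/d}$, as follows from Dudley's theorem [2]. Bronshtein [3] showed that the metric entropy of the class has order $\varepsilon^{-d/2}$. Hanin [4] realized such maxima by narrow networks and obtained the error $L^{-2/d}$.

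Faster rates are known for smoothness classes. Work of Yarotsky [6] and of Shen, Yang and Zhang [7] led to Nagler's exact order $(W^2L^2\log W)^{-s/d}$ for Hölder smoothness $s$, width $W$ and bounded parameters [8]. Convex functions only guarantee $s=1$, which gives the square root of our rate.

The Besov results of Siegel [9] and Yang [10] give somewhat more. A Lipschitz convex function on the cube has Besov smoothness $1+1/p$ in $L_p$, and those results apply to the uniform norm when $p>d-1$. This yields the correct power of $WL$ for $d=1$, and nearly so for $d=2$. For $d\ge3$ it yields only $(WL)^{-2/(d-1)+o(1)}$, while the correct power is $(WL)^{-4/d}$.

Our geometry is closest to that of Arya, da Fonseca and Mount. They used a hierarchy of Macbeath regions for approximate polytope membership [11], and counted such regions through polarity, with constants exponential in the dimension [12]. Lemmas 1–3 are versions of these ideas for functions, with direct proofs. The structure in [11] stores real coordinates for each region and has logarithmically many levels. The exact order requires removing both costs.

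Several network techniques are also borrowed: caching of local patterns [5], digit extraction [13], encodings with gaps between digits [14, 8], shifted grids [6, 9], and rescaling and counting of bounded parameters [15, 8].

## 2 Preliminaries

The letters $c,C$ and the notation $O(\cdot)$ denote positive absolute constants, which may change from line to line. Constants $C_d$ may depend on $d$. Logarithms are natural unless a base is shown.

A *body* is an origin-symmetric compact convex set $M\subset\mathbb R^d$ with nonempty interior. Its norm, polar and volume are $\|\cdot\|_M$, $M^\circ$ and $|M|$. By comparison of volumes, $rM$ contains a $\rho$-net for $\|\cdot\|_M$ with at most $(1+2r/\rho)^d$ points.

Let $B_p$ be the unit ball of $\ell_p^d$. A body $M$ is *normalized* if $B_1\subset M\subset B_\infty$. The cube and the Euclidean ball are normalized. By Auerbach's lemma, every body has a normalized linear image.

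For a body $K$, let $\mathcal C(K)$ be the set of convex functions on $K$ that vanish at $0$ and are 1-Lipschitz for $\|\cdot\|_K$. We extend each of them to $\mathbb R^d$ by
$$f(x)=\min_{y\in K}\big(f(y)+\|x-y\|_K\big).$$
The extension is convex and 1-Lipschitz, and extending does not increase uniform distances. For each $x$ we fix a supporting affine function $\ell_x$ of $f$ at $x$. Its gradient $p_x$ lies in $K^\circ$.

A network is an alternating composition of affine maps and the componentwise activation $\sigma(t)=\max(0,t)$. Its *depth* is the number of hidden layers, its *width* is the largest number of neurons in one of them, and its *size* is the total number of hidden neurons. A *unit network* has all weights and biases in $[-1,1]$. We use three classes:

- $\mathcal N(N,L)$ consists of the unit networks of size at most $N$ and depth at most $L$.
- $\mathcal N_\infty(N,L)$ is the same class with arbitrary real parameters.
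- $\mathcal W(W,L)$ consists of the unit networks of width at most $W$ and depth at most $L$.

The optimal approximation error of a class $\mathcal N$ is
$$\Delta_K(\mathcal N)=\sup_{f\in\mathcal C(K)}\ \inf_{\Phi\in\mathcal N}\ \max_{x\in K}|f(x)-\Phi(x)|.$$

We use four published results.

**(F1)** (Milman; see [16, Chapter 7].) Every body has a linear image $K$ such that each of $K,K^\circ$ is covered by $C^d$ translates of $B_2$, and $B_2$ is covered by $C^d$ translates of each of them. In this position,
$$|K+K^\circ|\le C^d|B_2|,\qquad |K\cap K^\circ|\ge c^d|B_2|.$$
The second inequality follows because $(a+K)\cap(b+K^\circ)$ lies in a translate of $2(K\cap K^\circ)$.

**(F2)** (Bourgain–Milman [17].) Every body satisfies $|M||M^\circ|\ge c^d|B_2|^2$.

**(F3)** (Rogers–Shephard [18].) Every compact convex set satisfies $|S-S|\le4^d|S|$.

**(F4)** (Bartlett et al. [13].) A ReLU architecture with $P$ parameters, $N\ge1$ hidden neurons and depth $L$ has pseudo-dimension at most $CP\min\{L\log P,N\}$.

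## 3 Optimal Approximation of Multivariate Convex Functions

### 3.1 Approximation error bounds and approximation rate

**Theorem 1.** *There are absolute constants $c,C,L_0$ such that the following holds for every $d\ge1$ and every normalized body $K\subset\mathbb R^d$.*

*(a) If $L_0\le L\le N$ and $V=N^2L\log(2N/L)$, then*
$$cV^{-2/d}\le\Delta_K(\mathcal N(N,L))\le CV^{-2/d}.$$

*(b) If $L\ge L_0$, $W\ge C^d$ and $V=W^2L^2\log W$, then*
$$cV^{-2/d}\le\Delta_K(\mathcal W(W,L))\le CV^{-2/d}.$$

*(c) If $1\le L\le N$ and $V=N^2\min\{L\log 2N,\,N\}$, then*
$$\Delta_K(\mathcal N_\infty(N,L))\ge cV^{-2/d}.$$

Parts (a) and (c) agree when, for example, $L\le N^{0.99}$ or $L=N$. In particular, the number of neurons needed for error $\varepsilon\le1$ is
$$\big(\Theta(1)/\varepsilon\big)^{d/6},$$
with or without a bound on the parameters.

We prove the lower bounds now. The upper bounds need the lemmas of Sections 3.2 and 3.3 and are completed in Section 4.2.

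***Proof of Theorem 1, lower bounds.*** We first construct test functions in coordinates where (F1) holds. Choose a maximal set $\{p_0=0,p_1,\dots,p_n\}\subset K\cap K^\circ$ with mutual Euclidean distances at least $3\sqrt\varepsilon$. By (F1),
$$n+1\ge(c_0/\varepsilon)^{d/2}\tag{3.1}$$
for an absolute constant $c_0$. For $e\in\{0,1\}^n$, put $e_0=0$ and
$$f_e(x)=\max_{0\le i\le n}\big(p_i\cdot x-\tfrac12\|p_i\|_2^2+4\varepsilon e_i\big).$$
The separation gives $f_e(p_i)=\frac12\|p_i\|_2^2+4\varepsilon e_i$. The slopes lie in $K^\circ$, so $f_e\in\mathcal C(K)$. Now return to the original coordinates.

Suppose the optimal error is less than $\varepsilon=\gamma V^{-2/d}$, where $\gamma\le1/2$. Then the class contains $2^n$ networks that pseudo-shatter $n$ points and have mutual uniform distances greater than $2\varepsilon$.

In case (c) there are at most $2^N$ architectures. By (F4), each has pseudo-dimension at most $v=\lceil Cd^2V\rceil\ge N$. If $n\ge v$, Sauer's lemma gives $2^n\le2^N(3n/v)^v$. Hence $n\le Cd^2V$.

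In cases (a) and (b), consider an architecture with layer sizes $n_0=d,n_1,n_2,\dots$ and $P$ parameters. Let $\Pi=\prod_i(n_i+1)$, taken over the input and hidden layers. By induction on the layers, two unit networks whose parameters differ by at most $\zeta$ differ on $B_\infty$ by at most $(L+1)\Pi\zeta$. So this architecture contains at most $\lceil(L+1)\Pi/\varepsilon\rceil^P$ of our networks.

- In (a) there are at most $2^N$ architectures, with $P\le CdN^2$ and $\Pi\le(d+1)(2N/L)^L$. Also $\log V\le CL\log(2N/L)$.
- In (b) there are at most $(W+1)^L$ architectures, with $P\le CdW^2L$ and $\Pi\le(d+1)(W+1)^L$. Also $\log V\le CL\log W$.

In all three cases we obtain $n+1\le Cd^2V\log(1/\gamma)$. But (3.1) gives $n+1\ge(c_0/\gamma)^{d/2}V$. For a small absolute $\gamma$, these are incompatible for every $d$. □

### 3.2 Cells on which a convex function is almost linear

Fix a body $K$, a function $f\in\mathcal C(K)$ and $0<\delta\le2$. Define
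$$\omega_x(u)=f(x+u)+f(x-u)-2f(x),\qquad M_\delta(x)=\{u\in K:\omega_x(u)\le\delta\}.$$
We omit the subscript $\delta$ when it is clear. The function $\omega_x$ is even and convex, with $0\le\omega_x(u)\le2\|u\|_K$. Thus $M_\delta(x)$ is a body, and for $R\ge1$,
$$\tfrac\delta2K\subset M_\delta(x),\qquad \tfrac1RM_\delta(x)\subset M_{\delta/R}(x)\subset M_\delta(x).\tag{3.2}$$
Since $\omega_x(u)$ is the sum of the nonnegative values of $f-\ell_x$ at $x\pm u$,
$$0\le f-\ell_x\le\delta\quad\text{on }x+M_\delta(x).\tag{3.3}$$

**Lemma 1** (neighboring cells). *If $y\in x+\frac12M(x)$, then $\frac14M(x)\subset M(y)\subset2M(x)$. Consequently, if $x+\frac12M(x)$ meets $y+\frac12M(y)$, then $M(y)\subset8M(x)$.*

*Proof.* Write $y=x+v$. If $u\in M(x)$, then $y\pm u/2\in x+M(x)$. By (3.3), $\omega_y(u/2)\le2\delta$, so $u/4\in M(y)$.

If $u\in M(y)$, use $x\pm u/2=\frac12(y\pm u)+\frac12(x-v)$. Convexity gives
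$$\omega_x(u/2)\le\tfrac12\omega_y(u)+\omega_x(v)\le\delta,$$
so $u/2\in M(x)$. For the last assertion, apply both inclusions at a common point. □

Put $\lambda=1/144$. Choose a maximal set $X_\delta\subset K$ for which the sets $x+\lambda M_\delta(x)$ are disjoint. It is finite by (3.2). By maximality and Lemma 1, the sets $x+9\lambda M_\delta(x)$ cover $K$. Using (3.2) again,
$$\big(1+\tfrac\delta{32}\big)K\subset\bigcup_{x\in X_\delta}\big(x+\tfrac18M_\delta(x)\big).\tag{3.4}$$

**Lemma 2** (number of cells). $\#X_\delta\le C^d\delta^{-d/2}$.

*Proof.* The statement is invariant under linear maps, so assume (F1). We estimate in two ways the volume of the compact set
$$\Gamma=\{(x,p)\in2K\times3K^\circ:\ f(x')\ge f(x)+p\cdot(x'-x)-4\delta\ \text{ for all }x'\in2K\}.$$

Any two points of $\Gamma$ satisfy $(p-p')\cdot(x-x')\ge-8\delta$. If $x+p=x'+p'$, this says that $\|x-x'\|_2^2\le8\delta$. The volume-preserving change of variables $(x,p)\mapsto(x,x+p)$, as in Minty's parametrization [19], gives
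$$|\Gamma|\le|3(K+K^\circ)|\,(8\delta)^{d/2}|B_2|\le C^d\delta^{d/2}|B_2|^2.\tag{3.5}$$

Next fix $x\in2K$. Put $h(u)=(f-\ell_x)(x+u)$ and $S=\{u\in K:h(u)\le\delta\}$, with polar $S^\circ=\{q:q\cdot u\le1\text{ on }S\}$. Since $S\supset\frac\delta2K$, we have $\delta S^\circ\subset2K^\circ$. For $u\in4K$, the point $u/(4+h(u)/\delta)$ belongs to $S$. Hence
$$\delta q\cdot u\le4\delta+h(u)\qquad(q\in S^\circ,\ u\in4K).$$
Therefore the fiber of $\Gamma$ over $x$ contains $p_x+\delta S^\circ$.

Moreover $\frac12(S\cap-S)\subset M(x)$, which implies $M(x)^\circ\subset2(S^\circ-S^\circ)$. By (F3) and (F2), the fiber has volume at least $c^d\delta^d|B_2|^2/|M(x)|$. Comparison with (3.5) gives
$$\int_{2K}\frac{dy}{|M(y)|}\le C^d\delta^{-d/2}.$$
By Lemma 1, each of the disjoint sets $x+\lambda M(x)$, $x\in X_\delta$, contributes at least $(\lambda/2)^d$ to this integral. □

For $R\ge1$, call $y\in X_{\delta/R}$ a *child* of $x\in X_\delta$, and $x$ a *parent* of $y$, if $y+\frac12M_{\delta/R}(y)$ meets $x+\frac12M_\delta(x)$.

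**Lemma 3** (two scales). *Each $y$ has at most $C^d$ parents, and each $x$ has at most $(CR)^d$ children.*

*Proof.* For such a pair, (3.2) and Lemma 1 show that each of $M_\delta(x)$, $M_\delta(y)$ lies in 8 times the other. Hence $x-y\in5M_\delta(x)\cap5M_\delta(y)$.

For fixed $y$, the sets $x+\frac\lambda8M_\delta(y)$ are disjoint and lie in $y+6M_\delta(y)$. For fixed $x$, the sets $y+\frac\lambda{8R}M_\delta(x)$ are disjoint and lie in $x+6M_\delta(x)$. Comparing volumes proves both bounds. □

### 3.3 A dictionary of local patterns

Describing one cell takes logarithmically many bits. To compensate, we stop at cells that are somewhat too large, and spend a comparable number of bits on the shape of $f$ inside each cell. A single dictionary serves all cells.

**Lemma 4.** *For $0<\eta\le1$ there is a family $\mathcal D$ of at most $\exp(C^d\eta^{-d/2})$ functions $\mathbb R^d\to[0,1]$, each 8-Lipschitz for the $\ell_1$ norm, with the following property. If $M$ is a normalized body and $h:M\to[0,1]$ is convex with $h(0)=0$, then some $g\in\mathcal D$ satisfies $|g-h|\le\eta$ on $\frac12M$.*

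*Proof.* Recall that a convex function of oscillation at most $a$ on $M$ is $a/(1-r)$-Lipschitz on $rM$ for $\|\cdot\|_M$, when $r<1$.

We first prove Bronshtein's bound in a form uniform over all bodies $K$:
$$\mathcal C(K)\text{ splits into at most }\exp(C^d\eta^{-d/2})\text{ sets of uniform diameter at most }\eta.\tag{3.6}$$
Let $\mathcal F\subset\mathcal C(K)$ have diameter at most $\delta\le2$. Fix $f_0\in\mathcal F$, and take $X_\delta$, $M(x)$ and $\ell_x$ for $f_0$. For every $f\in\mathcal F$, the function $f-\ell_x$ has values in $[-\delta,2\delta]$ on $x+M(x)$. The difference of two members of $\mathcal F$ is therefore $12\delta$-Lipschitz on $x+\frac12M(x)$ for $\|\cdot\|_{M(x)}$.

For each $x\in X_\delta$, take a $\frac1{48}$-net of this set with at most $49^d$ points. At each net point, record which of eight equal subintervals of $[-\delta,\delta]$ contains $f-f_0$. Two functions with the same records differ by at most $\delta/4+12\delta/48=\delta/2$ on $K$. By Lemma 2 there are at most $\exp(C^d\delta^{-d/2})$ possible records. Applying this for $\delta=2,1,\frac12,\dots$, as long as $\delta>\eta$, proves (3.6).

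Next we discretize $M$. Take a $\frac1{16}$-net of $\frac58M$ with at most $21^d$ points, and round it to the lattice $\frac1{16d}\mathbb Z^d$. Rounding moves each point by at most $\frac1{32}$ in $\|\cdot\|_M$. Comparing support functions, the symmetric convex hull $M'$ of the rounded points satisfies
$$\tfrac12M\subset M'\subset\tfrac34M.$$
At most $(32d+1)^{d\,21^d}\le\exp(C^d)$ bodies $M'$ can arise, and $h/4$ restricts to a member of $\mathcal C(M')$.

For each possible $M'$, apply (3.6) at scale $\eta/4$ and choose one member of each set. Extend it to $\mathbb R^d$, multiply by 4 and truncate to $[0,1]$. These functions form $\mathcal D$. Their Lipschitz bound follows from $\|\cdot\|_{M'}\le2\|\cdot\|_1$. □

## 4 ReLU neural network architectures that attain the optimal error

### 4.1 The network architecture

The architecture has about $H$ wide layers, which store data, and about $D$ narrow layers, which decode them in base $w$. The parameter $b$ controls the width of the wide layers.

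**Theorem 2.** *Let $K$ be normalized, and let $w\ge2$ and $b,H,D\ge1$ be integers. Put $U=w^4b^2HD$ and $k=\lceil\log_wU\rceil$. Every $f\in\mathcal C(K)$ is approximated on $K$ within $C(U\log w)^{-2/d}$ by a unit network with*
$$\begin{aligned}\text{depth}&\le C(H+D+k^3),\\ \text{width}&\le C^dw^2(b+w),\\ \text{size}&\le C^d\big(w^2bH+w^3(D+k^3)\big).\end{aligned}\tag{4.1}$$

The proof needs three lemmas about networks. We write $[E]$ for the indicator of a statement $E$. For an integer $n$, a bit $\chi$ and $0\le y\le Y$,
$$[n\ge1]=\sigma(n)-\sigma(n-1),\qquad \chi y=\sigma\big(y-Y(1-\chi)\big).\tag{4.2}$$
So comparisons of integers and multiplication by a bit take $O(1)$ neurons. A real number $t$ is carried through a layer as the pair $\sigma(t),\sigma(-t)$. We compose networks through a layer that carries the intermediate values.

To keep track of parameters, let $\Lambda_i$ be the maximum of 1 and the absolute values of the parameters of the $i$th affine map. The *gain* of the network is $\sum_i\log_w\Lambda_i$. Gains add under composition. Identical copies running side by side have the gain of one copy.

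**Lemma 5** (rescaling). *A scalar network of gain $g$ can be turned into a unit network computing the same function by rescaling its parameters and appending $\lceil g\rceil+1$ layers of width $2w$.*

*Proof.* Divide the weights of the $i$th map by $\Lambda_i$ and its biases by $\prod_{j\le i}\Lambda_j$. By homogeneity of $\sigma$, the new output $y$ is the old output divided by $w^g$. Append a layer with $w$ copies each of $\sigma(y)$ and $\sigma(-y)$. In each of $\lceil g\rceil$ further layers, let every neuron sum the $w$ copies of its sign. Finish with output weights $\pm w^{g-\lceil g\rceil}$ on one neuron of each sign. □

**Lemma 6** (arithmetic). *Let $Z=w^l$, with $l\ge1$ an integer. Networks of depth $O(l)$, width $O(w)$ and parameters bounded by $Z^C$ compute exactly:*

*(a) $\lfloor t\rfloor$, for $t\in[0,Z)$ with fractional part at most $1-1/Z$;*

*(b) $uv$, for integers $u,v\in[0,Z)$;*

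*(c) $\operatorname{dist}(t,\mathbb Z)$, for $t\in[0,Z]$.*

*Proof.* (a) For $i=l-1,\dots,0$, compute the bits
$$\chi_{ir}=\sigma\big(Z(t-rw^i)+1\big)-\sigma\big(Z(t-rw^i)\big),\qquad1\le r<w.$$
The hypothesis gives $\chi_{ir}=[t\ge rw^i]$. Subtract $w^i\sum_r\chi_{ir}$ from $t$ and add it to the output.

(b) Run the same loop on $u$, and add $w^i\sum_r\chi_{ir}v$ to the output using (4.2).

(c) The map $s\mapsto\operatorname{dist}(ws,\mathbb Z)$ has $2w$ linear pieces on $[0,1]$. Its $l$-fold iterate sends $t/Z$ to $\operatorname{dist}(t,\mathbb Z)$. □

**Lemma 7** (table lookup). *Let $a,b,H,G,t,l$ be positive integers with $a,b\le w^l$. Assign $t$ integers in $[0,w^l)$ to each address $(\alpha,\beta,\gamma,\mu)$ of positive integers with $\alpha\le a$, $\beta\le b$, $\gamma\le H$, $\mu\le G$. This assignment is computed by $O(H)$ layers of width $O(a+bt)$ followed by $O(Gl)$ layers of width $O(tw)$, with gain $O(H+Gl)$.*

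*Proof.* Fix $\alpha,\beta,\gamma$ and an output coordinate $i$. Concatenate the $l$-digit base-$w$ expansions of the $G$ assigned values into a string $e_1\cdots e_{Gl}$, and encode it as
$$z_{\alpha\beta\gamma i}=\sum_r2e_r(2w)^{-r}\in[0,1).$$

The network first computes and retains all bits $[\alpha=\alpha']$ and $[\beta=\beta']$. This costs gain $O(l)$. All later parameters will be $O(w)$.

It then runs $H$ rounds. A copy of $\gamma$ is decreased by one in each round, so that $[\gamma=h]$ is available in round $h$ using bounded parameters. In that round, the network forms the $a$ bits $[\alpha=\alpha'][\gamma=h]$. It adds
$$\sum_{\alpha'}z_{\alpha'\beta'hi}\,[\alpha=\alpha'][\gamma=h]$$
to an accumulator for each of the $bt$ pairs $(\beta',i)$. After the last round, multiplying by $[\beta=\beta']$ and summing over $\beta'$ leaves the $t$ numbers $z_{\alpha\beta\gamma i}$.

The first digit of such a number $z$ is
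$$e_1=\sum_{r=1}^{w-1}\big(\sigma(2wz-2r+1)-\sigma(2wz-2r)\big),$$
and $2wz-2e_1$ encodes the remaining digits. Extract the digits in $G$ rounds of $l$ steps. Using a counter as before, multiply each digit in round $h$ by $[\mu=h]$. Assemble the resulting digits $e$ of that round by $y\leftarrow wy+e$, starting from $y=0$, and add the result to the output. □

***Proof of Theorem 2.*** Put
$$G=\lceil D/k\rceil,\qquad m=w^4b^2HG.$$
Then $U/k\le m\le U\le w^k$. Since $U\ge w^4\ge16$, we have $k\le U^{2/3}$ and $k\le2\log_wU$. Hence $m\log m\ge\frac16U\log w$, and it suffices to achieve error $C(m\log m)^{-2/d}$. If $m<16^d$, the zero network does so. We therefore assume
$$16^d\le m\le w^k.\tag{4.3}$$
Set $\delta=m^{-2/d}$, $Q=w^{10k}$ and $\rho=m^{-9}$. Then $(2d+1)/Q\le\rho\le\delta/32$ and $\rho\le(m\log m)^{-2/d}$.

***Step 1: levels and pages.*** Let $J=\lfloor\log_wm\rfloor+1\le k+1$. For $1\le j\le J$ put
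$$m_j=mw^{j-J},\qquad\delta_j=m_j^{-2/d},\qquad X^j=X_{\delta_j}.$$
Each point of $X^{j-1}$ has a list of children in $X^j$. At level 1, take all of $X^1$ as a single list. Apply Lemmas 2 and 3 with $R=w^{2/d}$, noting that $1\le m_1<w$. They give an integer $s\le C^dw^2$ such that each list has length at most $s$, and the lists of level $j$ have total length at most $sm_j/w^2$.

At each level, place whole lists one after another on *pages*, closing a page once it has at least $s$ entries. Pad each page to $2s$ entries by repetition. Each list lies on one page, and
$$\text{level }j\text{ has at most }\lceil m_j/w^2\rceil\text{ pages}.\tag{4.4}$$

***Step 2: the stored data.*** Let $A$ be a sufficiently large absolute constant. If $\log m<A^d$, we use no dictionary. Otherwise take $\mathcal D=\{g_0,g_1,\dots\}$ from Lemma 4, with
$$\eta=A^2(\log m)^{-2/d}\le1,\qquad q=\lceil d/\eta\rceil.$$
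For large $A$ we have $\#\mathcal D\le m^{1/6}$ and $(2q)^d\le(4d)^d(\log m)^2\le m^{1/6}$. Thus
$$\#\mathcal D\cdot(2q)^d\le m^{1/3}.\tag{4.5}$$

Let $x\in X^j$ and $M=M_{\delta_j}(x)$. Each entry for $x$ holds the following data.

- It holds $5^d$ *test functions* $\xi\mapsto a\cdot(\xi-x)$, where $a$ runs through a $\frac12$-net of $M^\circ$, with repetitions allowed. Their maximum lies between $\frac12\|\xi-x\|_M$ and $\|\xi-x\|_M$.
- If $j<J$, it holds the address of the page listing the children of $x$.
- If $j=J$, it holds $\ell_x$. If there is a dictionary, it also holds the affine map $\xi\mapsto T_x(\xi-x)$ and an index $\nu_x$. Here $T_xM$ is normalized, and $g_{\nu_x}$ is within $\eta$ on $\frac12T_xM$ of
$$h_x(u)=\delta^{-1}(f-\ell_x)(x+T_x^{-1}u).$$
Such an index exists by (3.3) and Lemma 4.

The rows of $T_x$ lie in $M^\circ\subset\frac2\delta K^\circ$. So all coefficients of these affine functions have absolute value at most $2/\delta\le Q$. Round them to multiples of $1/Q$. This changes each function by at most $\rho$ on $[-2,2]^d$. We store a rounded coefficient $a$ as the integer $Qa+Q^2$, which has at most $l=21k$ digits.

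***Step 3: evaluation on a grid.*** Let $\xi\in Q^{-1}\mathbb Z^d\cap(1+\rho)K$. The following procedure uses the rounded functions.

> **Algorithm 1.**
>
> 1. Start with the page of level 1.
> 2. For $j=1,\dots,J$, select the first entry $x$ on the current page whose tests are all at most $3/16$ at $\xi$. If $j<J$, go to the page at its stored address.
> 3. If there is no dictionary, return $\ell_x(\xi)$.
> 4. Otherwise compute $\tilde u=T_x(\xi-x)$ and $v_i=\lfloor q(\tilde u_i+1)\rfloor$. Return $\ell_x(\xi)+\delta g_{\nu_x}(v/q-\mathbf 1)$.

An entry passes the tests if $\xi\in x+\frac18M_{\delta_j}(x)$. Conversely, if it passes, then $\xi\in x+\frac12M_{\delta_j}(x)$. By (3.4), some $y\in X^j$ has $\xi\in y+\frac18M_{\delta_j}(y)$. For $j>1$, this $y$ is a child of the previously selected point, so it is on the current page. Hence the selection always succeeds.

Without a dictionary, (3.3) bounds the error by $\delta+\rho$. With a dictionary, the unrounded point $u=T_x(\xi-x)$ lies in $\frac12T_xM\subset[-\frac12,\frac12]^d$. Therefore $0\le v_i<2q$ and $\|v/q-\mathbf 1-u\|_1\le2d/q\le2\eta$. The error is then at most $17\eta\delta+\rho$. In both cases it is at most $C(m\log m)^{-2/d}$.

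***Step 4: implementation.*** Put $\kappa_j=2^{(j-J)/4}$ and
$$b_j=\lceil\kappa_jb\rceil,\quad a_j=w^2b_j,\quad H_j=\lceil\kappa_jH\rceil,\quad G_j=\lceil\kappa_jG\rceil.$$
The integer $a_jb_jH_jG_j$ is at least $m_j/w^2$. By (4.4), the pages of level $j$ can be given distinct four-part addresses in these ranges. A page consists of $t\le C^dw^2$ integers. Lemma 7 reads it with $O(H_j)$ layers of width $C^dw^2b_j$ and $O(kG_j)$ layers of width $C^dw^3$.

Multiplied by $Q^2$, the value of a rounded affine function at $\xi$ is an integer. Lemma 6(b) computes it exactly, after shifting the factors to be nonnegative. We evaluate all tests on the page in parallel, and (4.2) gives bits $\pi_r$ that indicate the passing entries. The bit
$$\sigma\Big(\pi_r-\sum_{r'<r}\pi_{r'}\Big)$$
indicates the first one. Its data are selected by (4.2). This work takes depth $O(k)$, width $C^dw^3$ and gain $O(k^2)$ per level.

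The same bounds cover the computation of $\ell_x(\xi)$, $\tilde u$ and $v$. Lemma 6(a) applies because $q(\tilde u_i+1)$ is a multiple of $Q^{-2}$.

It remains to read the dictionary. By (4.5), the required value is a $[0,1]$-valued function of the integer
$$n=\nu_x(2q)^d+\sum_{i=1}^dv_i(2q)^{i-1}<m^{1/3}.$$
Linear interpolation writes this function as a constant plus
$$m\sum_{0\le i<m^{1/3}}c_i\,\sigma(n/m-i/m),\qquad|c_i|\le2.$$
Now $m^{1/3}\le\max(w^2bH,G)$. So the sum can be accumulated either $w^2b$ terms at a time in $O(H)$ layers, or one term at a time in $O(G)$ layers. These layers have bounded parameters. The final multiplication by $\delta m$ costs gain $O(k)$.

The geometric decay of $\kappa_j$ gives
$$\sum_jH_j\le C(H+k),\qquad\sum_jb_jH_j\le C(bH+k),\qquad k\sum_jG_j\le C(D+k^2).$$
Carrying $\xi$ takes $O(d)$ neurons per layer. Thus Algorithm 1 is computed by a network $\Psi$ that satisfies (4.1) and has gain $O(H+D+k^3)$.

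***Step 5: arbitrary inputs.*** Let $z\in K$. For $0\le r\le d$ and $1\le i\le d$ put
$$t_{ri}=Q(z_i+1)+\frac r{d+1},\qquad\xi^{(r)}_i=\frac{\lfloor t_{ri}\rfloor}Q-1,$$
$$\theta_r=\sigma\Big(1-\sum_{i=1}^d\sigma\big(2-4(d+1)\operatorname{dist}(t_{ri},\mathbb Z)\big)\Big).$$
Then $\|\xi^{(r)}-z\|_K\le d/Q\le\rho$, and Lemma 6(c) computes $\theta_r$ exactly. For each $i$, at most one $r$ has $\operatorname{dist}(t_{ri},\mathbb Z)<\frac1{2(d+1)}$. Hence some $\theta_r$ equals 1.

For each $r$, apply the floor network of Lemma 6(a) and then a copy of $\Psi$. Call the output $y_r$. If $\theta_r>0$, every $t_{ri}$ is at distance more than $\frac1{4(d+1)}$ from $\mathbb Z$, so the floors are exact. In that case $|y_r-f(z)|\le E$, where $E$ is $\rho$ plus the error bound of Step 3.

Put $\tau_r=-1+2\sum_{r'<r}\theta_{r'}$ and
$$\Phi(z)=-1+\sum_{r=0}^d\big(\sigma(y_r-\tau_r)-\sigma(y_r-\tau_{r+1})\big).$$
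The $r$th summand is nondecreasing in $y_r$, and it vanishes when $\theta_r=0$. If every $y_r$ is replaced by one number $y$, the expression telescopes to the truncation of $y$ to $[-1,\tau_{d+1}]$. This interval contains $[-1,1]$, and hence $f(z)$. Comparing with $y=f(z)\pm E$ gives $|\Phi(z)-f(z)|\le E$.

The network $\Phi$ still satisfies (4.1) and has gain $O(H+D+k^3)$. Lemma 5 turns it into a unit network within the same bounds. □

### 4.2 Approximation error bounds in terms of network size

***Proof of Theorem 1, upper bounds.*** (a) For any $1\le L\le N$, apply Theorem 2 with
$$w=\lceil(2N/L)^{1/3}\rceil,\qquad b=\lceil N/w^2\rceil,\qquad H=1,\qquad D=L.$$
Then $w^3\le16N/L$, $N\le w^2b\le17N$ and $b\le wL$. It follows that $k\le7+3\log_2L$, so $k^3\le CL$. Also $U\log w\ge\frac13V(N,L)$, where $V(N,L)=N^2L\log(2N/L)$. We obtain error $CV(N,L)^{-2/d}$ with depth at most $A_1L$ and size at most $A_1^dN$, for an absolute integer $A_1$.

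Now let $A_1\le L\le N$. If $N<A_1^d$, then $V\le C^d$ and the zero network suffices. Otherwise apply the preceding result to
$$N'=\lfloor N/A_1^d\rfloor,\qquad L'=\min\{\lfloor L/A_1\rfloor,N'\}.$$
The resulting network lies in $\mathcal N(N,L)$. We have $N'\ge c^dN$, $L'\ge c^dL$ and $\log(2N/L)\le Cd\log(2N'/L')$. Hence $V(N',L')\ge c^dV(N,L)$, and the error bound changes only by an absolute factor.

(b) For $W\ge2$ and $L\ge1$, take $w=b=\lceil W^{1/3}\rceil$ and $H=D=L$. Again $k^3\le CL$. Theorem 2 gives error $C(W^2L^2\log W)^{-2/d}$ with depth at most $A_2L$ and width at most $A_2^dW$, for an absolute integer $A_2$. When $L\ge A_2$ and $W\ge2A_2^d$, replace $L$ and $W$ by $\lfloor L/A_2\rfloor$ and $\lfloor W/A_2^d\rfloor$. As before, this costs an absolute factor. Take $L_0=\max(A_1,A_2)$. □

**Remark.** Running two networks side by side extends the upper bounds to differences of members of $\mathcal C(K)$. On the Euclidean ball this covers, after scaling, all Lipschitz semiconvex and semiconcave functions. The order in Theorem 1(b) is the one found in [8] for Hölder smoothness $s=2$. A one-sided bound on second derivatives therefore gives the same uniform rate as a two-sided bound.

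## 5 Compressing a given piecewise linear approximation

Theorem 1 concerns the worst case. The next result adapts to the individual function, as the optimal segments of [1] do.

**Theorem 3.** *Let $K$ be normalized, $f\in\mathcal C(K)$ and $0<\varepsilon\le1/2$. Suppose that $K$ is a union of $n$ simplices of dimension $d$, on each of which $f$ is within $\varepsilon$ of an affine function. Then a unit network with at most*
$$C_d\,n^{1/3}\log^{d+2}(1/\varepsilon)$$
*neurons approximates $f$ within $\varepsilon$ on $K$.*

*Proof.* Take $w=2$, $m=\lceil(256/\varepsilon)^{d/2}\rceil$ and $k=\lceil\log_2m\rceil$. Then (4.3) holds, and $\varepsilon/1024\le\delta\le\varepsilon/256$. We use the construction of Section 4.1 without a dictionary, changing only the address ranges. Its error is at most $\delta+2\rho\le\varepsilon$.

We bound $\#X^j$ in terms of $n$. Let $S$ be one of the simplices, with barycentric coordinates $\beta_0,\dots,\beta_d$, and put $\tau=\varepsilon/(d+1)$. The simplex $S'=\{\beta_i\ge-\tau\text{ for all }i\}$ is the dilation of $S$ about its centroid by the factor $1+\varepsilon$. This dilation moves points of $S$ by at most $2\varepsilon$ in $\|\cdot\|_K$. Hence $f$ is within $3\varepsilon$ of an affine function on $S'$.

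Suppose $x\in S$ and $|\beta_i(x+u)-\beta_i(x)|\le\beta_i(x)+\tau$ for all $i$. Then $x\pm u\in S'$, so $\omega_x(u)\le12\varepsilon$ and $\|u\|_K\le2$. Since $\delta_j\ge\varepsilon/1024$, we get $c_1u\in\lambda M_{\delta_j}(x)$ for an absolute constant $c_1$.

Distinct points $x,y\in X^j\cap S$ satisfy $y-x\notin\lambda M_{\delta_j}(x)$. So for some $i$,
$$|\beta_i(y)-\beta_i(x)|>c_1\big(\beta_i(x)+\tau\big).$$
The vectors $(\log(\beta_i(x)+\tau))_i$, for $x\in X^j\cap S$, are therefore $c$-separated in $[\log\tau,\log2]^{d+1}$. Summing over the simplices gives
$$\#X^j\le P:=C_d\,n\log^{d+1}(1/\varepsilon).$$

A level has no more pages than lists. Together with (4.4), this bounds its number of pages by $\min(P,m)$. Read them by Lemma 7 with $H=1$ and $a=b=G=\lceil\min(P,m)^{1/3}\rceil$. Each of the at most $k+1$ levels then uses $C_dP^{1/3}k$ neurons, and the total gain is $O(P^{1/3}k^2+k^3)$. After Step 5 and Lemma 5, the size is at most $C_d(P^{1/3}k^2+k^3)$. Since $k\le C_d\log(1/\varepsilon)$, the result follows. □

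**Remark.** For $d=1$, the optimal $n$-segment error $\varepsilon$ of [1] is attained with $O(n^{1/3}\log^3(1/\varepsilon))$ neurons in place of $3n$. The exponent $1/3$ cannot be reduced in any dimension, even with arbitrary parameters. Indeed, by Lemma 2, members of $\mathcal C(B_\infty)$ that depend on one coordinate satisfy the hypothesis with $n\le C_d\varepsilon^{-1/2}$. By Theorem 1(c) for $d=1$, some of them need $c\varepsilon^{-1/6}$ neurons.

## 6 Conclusion

We have determined, up to absolute constants, the optimal uniform error of ReLU networks on Lipschitz convex functions. It is of order $(N^2\log N)^{-2/d}$ at any sufficiently large fixed depth and $N^{-6/d}$ at unconstrained depth. For bounded parameters, Theorem 1 also gives every intermediate case. The networks search a hierarchy of cells adapted to the function, and this lets many linear pieces share the same neurons.

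Three questions remain. We have not tried to minimize $L_0$, and the smallest depths are not covered. Our networks need not be convex themselves, and it would be useful to attain the same order with convex outputs. Finally, for unbounded parameters and depths with $L=N^{1-o(1)}$ but $L=o(N)$, parts (a) and (c) of Theorem 1 differ by a factor of at most $C(\log N)^{2/d}$. The corresponding gap for Hölder classes is left open in [8].
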